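\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}

\title{Lipschitz Approximation of Non-Lipschitz Continuous Quasimonotone Operators: The Critical Exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether a uniformly continuous quasimonotone operator on a real Hilbert space can be approximated, uniformly on bounded sets, by Lipschitz continuous quasimonotone operators. The corresponding statements for monotone operators and for arbitrary operators are classical. We show that for quasimonotone operators the answer is negative in every infinite dimensional space, and that the critical H\"older exponent is $1/2$. Within the quasimonotone class, every uniformly continuous operator is a limit of $\frac12$-H\"older operators, and every operator with modulus of continuity $o(\sqrt r)$ is a limit of Lipschitz operators. On the other hand, we give an explicit $\frac12$-H\"older pseudomonotone operator that lies at a positive distance from all quasimonotone operators with modulus $o(\sqrt r)$.
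\end{abstract}

\section{Introduction}\label{sec1}

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $F:H\to H$. The variational inequality $VI(C,F)$ asks for a point $z^*\in C$ with
\[
\langle F(z^*),w-z^*\rangle\ge 0,\quad \forall w\in C .
\]
We write $S$ for its solution set and $S_D$ for the set of dual solutions, that is, of points $z^*\in C$ with $\langle F(w),w-z^*\rangle\ge0$ for all $w\in C$. The accuracy of a point $z$ is measured by the residual $z-P_C(z-F(z))$, where $P_C$ is the metric projection. Replacing $F$ by $G$ changes this residual by at most $\|F(z)-G(z)\|$. Thus uniformly close operators have nearly the same approximate solutions.

The methods of Korpelevich \cite{kor} and Tseng \cite{tseng} were designed for monotone operators, and their fixed-step versions need a Lipschitz constant. Liu and Yang \cite{liuyang} treated Lipschitz continuous quasimonotone operators by the self-adaptive scheme
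\begin{equation}\label{tseng}
\begin{cases}
w_n=P_C(z_n-\lambda_nF(z_n)),\\
z_{n+1}=w_n+\lambda_n(F(z_n)-F(w_n)),\\
\lambda_{n+1}=\min\Big\{\dfrac{\mu\|z_n-w_n\|}{\|F(z_n)-F(w_n)\|},\ \lambda_n+\xi_n\Big\},
\end{cases}
\end{equation}
where $\mu\in(0,1)$, $\xi_n\geq0$, $\sum_n\xi_n<\infty$, and the quotient is omitted when its denominator vanishes. The Lipschitz condition has been relaxed by linesearches \cite{thong} and by other adaptive rules \cite{cnp,otl}. Wang, Liu and Yang \cite{wly} showed that (\ref{tseng}) itself can be analyzed for uniformly continuous quasimonotone operators. Their starting point is Vanderbei's observation \cite{van} that a uniformly continuous operator is almost Lipschitz: for each $\epsilon>0$ there is $M$ such that
\begin{equation}\label{almost}
\|F(z)-F(w)\|\le M\|z-w\|+\epsilon,\quad\forall z,w\in H .
\end{equation}
Inequality (\ref{almost}) suggests that the operators of \cite{wly} might be nothing more than small perturbations of Lipschitz quasimonotone operators. This leads to the following question.

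\begin{quote}
\emph{Is every uniformly continuous quasimonotone operator a limit, uniformly on bounded sets, of Lipschitz continuous quasimonotone operators?}
\end{quote}

The answer is affirmative in the two neighboring classes. If no monotonicity is required, then (\ref{almost}) shows that $F$ is Lipschitz on a maximal $\delta$-separated set, and Kirszbraun's theorem extends this restriction to a Lipschitz approximation of $F$; see \cite[Chapters 1 and 2]{bl}. If $F$ is monotone, then the Yosida approximations
\begin{equation}\label{yosida}
F_\lambda=F\circ(\mathrm{Id}+\lambda F)^{-1}
\end{equation}
are monotone and Lipschitz \cite{bc}. They converge to $F$ uniformly on bounded sets, because the resolvent moves $z$ by at most $\lambda\|F(z)\|$.

Neither argument applies to our question. Kirszbraun's theorem takes no account of quasimonotonicity. The map $\mathrm{Id}+\lambda F$ may fail to be injective for every $\lambda>0$, as for $F(z)=\sqrt{|z|}$ on $\mathbb R$. Mollification is also unavailable, since a sum of quasimonotone operators need not be quasimonotone. The closest results we know are those of Kannai \cite{kannai} and Mas-Colell \cite{mas} on smooth approximation of convex preferences. They concern nested families of convex sets in finite dimensions. To our knowledge, the question has not been considered for operators.

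The purpose of this paper is to answer it and to locate the exact H\"older threshold. We prove three statements.
\begin{itemize}
\item[(a)] Every uniformly continuous quasimonotone operator is a uniform limit of quasimonotone operators that are $\frac12$-H\"older on bounded sets (Theorem \ref{thH}).
\item[(b)] If its modulus of continuity is $o(\sqrt r)$, even only along a sequence $r\to0$, then it is a limit, uniformly on bounded sets, of Lipschitz quasimonotone operators (Theorem \ref{thL}).
\item[(c)] There is a $\frac12$-H\"older pseudomonotone operator on $L^2(0,1)$ for which no such approximation exists (Theorem \ref{thN}). It satisfies all hypotheses of the strong convergence theorem of \cite{wly}.
\end{itemize}
Hence the exponent $1/2$ is optimal in both (a) and (b), and the problems covered by \cite{wly} cannot all be reached by perturbing Lipschitz quasimonotone problems.

Section \ref{sec2} collects the definitions and the known results that we use. Section \ref{sec3} describes a substitute for (\ref{yosida}), and Section \ref{sec4} proves (a) and (b) for it. Section \ref{sec5} contains the counterexample and the resulting classification of H\"older classes.

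\section{Preliminaries}\label{sec2}

We denote weak convergence by $\rightharpoonup$, the closed ball with center $z$ and radius $s$ by $B(z,s)$, and $B(0,R)$ by $B_R$. We write $x_+=\max\{x,0\}$.

\begin{definition}
Let $D\subseteq H$. An operator $F:D\to H$ is called
\begin{itemize}
\item[(i)] \emph{pseudomonotone} if $\langle F(z),w-z\rangle\ge0$ implies $\langle F(w),w-z\rangle\ge0$ for all $z,w\in D$;
\item[(ii)] \emph{quasimonotone} if $\langle F(z),w-z\rangle>0$ implies $\langle F(w),w-z\rangle\ge0$, or equivalently
\begin{equation}\label{qm}
\min\{\langle F(z),w-z\rangle,\ \langle F(w),z-w\rangle\}\le0,\quad\forall z,w\in D;
\end{equation}
\item[(iii)] \emph{$\alpha$-H\"older}, where $0<\alpha\le1$, if $\|F(z)-F(w)\|\le L\|z-w\|^\alpha$ on $D$ for some $L$, and \emph{Lipschitz} if this holds with $\alpha=1$.
\end{itemize}
We also put
\[
\omega_F(r)=\sup\{\|F(z)-F(w)\|:\ z,w\in D,\ \|z-w\|\le r\},\qquad
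\kappa(F)=\liminf_{r\downarrow0}\frac{\omega_F(r)}{\sqrt r}.
\]
\end{definition}

Monotone operators are pseudomonotone, and pseudomonotone operators are quasimonotone. If $F$ is $\alpha$-H\"older with $\alpha>1/2$, then $\kappa(F)=0$. If $\kappa(F)<\infty$, then $F$ is uniformly continuous.

Two consequences of (\ref{qm}) will be used repeatedly. First, pointwise weak limits of quasimonotone operators are quasimonotone. Second, if $F$ is quasimonotone on $D$ and $\varphi:H\to[0,\infty)$ vanishes outside $D$, then $\varphi F$ is quasimonotone on $H$. Here and below, such a product is understood to be $0$ wherever its scalar factor vanishes.

\begin{lemma}[\cite{van}]\label{lemV}
If $F:H\to H$ is uniformly continuous, then for each $\epsilon>0$ there is $M>0$ for which \eqref{almost} holds. In particular, $F$ is bounded on bounded sets.
\end{lemma}

\begin{lemma}[\cite{cy}]\label{lemE}
If $B\subseteq H$ is nonempty, bounded, closed and convex, and $T:B\to H$ is continuous and pseudomonotone, then $VI(B,T)$ has a solution.
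\end{lemma}

Let $x_1,\dots,x_N$ be orthonormal. A \emph{block basis} of this system consists of unit vectors $b_i\in\operatorname{span}\{x_j:n_{i-1}<j\le n_i\}$, $1\le i\le k$, where $0=n_0<\dots<n_k\le N$. The next lemma is the Euclidean case of the Second Stabilization Principle of Odell, Rosenthal and Schlumprecht.

\begin{lemma}[\cite{ors}]\label{lemORS}
For all $L,\delta>0$ and $k\in\mathbb N$ there is $N\in\mathbb N$ with the following property. If $x_1,\dots,x_N$ are orthonormal and $\phi$ is a real $L$-Lipschitz function on their span, then there is a block basis $b_1,\dots,b_k$ such that the oscillation of $\phi$ on the unit sphere of $\operatorname{span}\{b_1,\dots,b_k\}$ is less than $\delta$.
\end{lemma}

A block basis of a block basis is again a block basis. By iteration, the lemma therefore applies to any fixed finite number of Lipschitz functions at once.

\section{Proposed Method}\label{sec3}

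In Sections \ref{sec3} and \ref{sec4} we work with the following conditions.
\begin{description}
\item[(C1)] $F:H\to H$ is quasimonotone.
\item[(C2)] $F$ is uniformly continuous on $H$.
\item[(C3)] $\kappa(F)=0$.
\end{description}
The procedure below builds a H\"older approximation $G_0$ from (C1) and (C2). If (C3) holds too, it goes on to build a Lipschitz approximation $G$.

\begin{algorithm}\label{alg}\leavevmode

\emph{Step 0:} Fix $\epsilon\in(0,1]$ and $R>0$. Take $M$ as in (\ref{almost}), and $\Gamma\ge1$ with $\|F\|\le\Gamma$ on $B_{R+2}$. Choose $t\in(0,1]$ with $\omega_F(2t)\le\epsilon/2$. Put
\[
\varphi(z)=\Big(\inf_{w\in H}\{\|F(w)\|+M\|z-w\|\}-2\epsilon\Big)_+,\qquad
\chi(z)=\min\{1,(R+1-\|z\|)_+\}.
\]

\emph{Step 1:} For $\|F(z)\|\ge\epsilon$ and $s\in(0,2t]$, let $u_s(z)$ be the unit vector $u$ satisfying
\begin{equation}\label{ball}
u=\frac{F(z-su)}{\|F(z-su)\|}.
\end{equation}
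Set $G_0(z)=\varphi(z)u_t(z)$. If (C3) fails, stop.

\emph{Step 2:} Put $\sigma=\min\big\{\frac{t}{(R+2)^2},\frac{\epsilon}{\Gamma(R+2)}\big\}$, and use (C3) to choose $h\in(0,t]$ with
\begin{equation}\label{hchoice}
28\,\omega_F(h)\le\epsilon\sqrt{\sigma h}.
\end{equation}
For $z\in D:=\{z\in B_{R+2}:\|F(z)\|\ge\epsilon\}$ and $s\in I:=[t,t+h]$, define
\[
p(z,s)=u_{s-\sigma\|z\|^2/2}(z)+\sigma z,\qquad v(z)=\frac1h\int_I p(z,s)\,ds .
\]

\emph{Step 3:} Put $K=32(R+2)/h^2$ and $\lambda=1/(8K)$. For $z\in D_0:=\{z\in B_{R+1}:\|F(z)\|\ge2\epsilon\}$, let $J(z)$ be the point $y\in D$ satisfying
\[
y+\lambda v(y)=z .
\]

\emph{Step 4:} Set $G(z)=\chi(z)\varphi(z)\,v(J(z))$.
\end{algorithm}

\begin{remark}
Equation (\ref{ball}) says that $z-su$ solves $VI(B(z,s),F)$. For the gradient of a convex function this is the ball-proximal step studied in \cite{brox}; see \cite{brox2} for generalized convex functions. Step 2 averages the resulting directions over the radius. This creates an error of order $\omega_F(h)^2/h$ in the quasimonotonicity inequality, and the terms containing $\sigma$ are there to absorb it. The error is quadratic in the oscillation, as in the commutator estimate of Constantin, E and Titi \cite{cet}. Step 3 is the Yosida approximation of $v$.
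\end{remark}

\section{Convergence Analysis}\label{sec4}

Throughout this section (C1) and (C2) hold, and the notation is that of Algorithm \ref{alg}. We check that each step is well defined and estimate the error. By (\ref{almost}), the infimum in Step 0 lies between $\|F(z)\|-\epsilon$ and $\|F(z)\|$. Hence $\varphi$ is $M$-Lipschitz and
\begin{equation}\label{phi}
0\le\|F(z)\|-\varphi(z)\le3\epsilon,\qquad \varphi(z)>0\ \Longrightarrow\ \|F(z)\|>2\epsilon .
\end{equation}

\begin{lemma}\label{lemU}
Let $\|F(z)\|\ge\epsilon$, $\|F(w)\|\ge\epsilon$ and $s,s'\in(0,2t]$. Then:
\begin{itemize}
\item[\rm(i)] equation \eqref{ball} has exactly one solution $u_s(z)$;
\item[\rm(ii)] with $u=u_s(z)$ and $u'=u_{s'}(w)$,
\[
\min\{\langle u,w-z\rangle+s-s',\ \langle u',z-w\rangle+s'-s\}\le-\tfrac12\min\{s,s'\}\|u-u'\|^2;
\]
\item[\rm(iii)] $\|u_s(z)-u_{s'}(z)\|\le\frac4\epsilon\,\omega_F(|s-s'|)$;
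\item[\rm(iv)] $\big\|\,\|F(z)\|u_s(z)-F(z)\big\|\le\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
By the choice of $t$, we have $\|F\|\ge\epsilon/2$ on $B(z,2t)$. Let $y,x\in B(z,s)$ and $\langle F(y),x-y\rangle\ge0$. For $\delta>0$ the point $x_\delta=x+\delta F(y)$ satisfies $\langle F(y),x_\delta-y\rangle>0$, so $\langle F(x_\delta),x_\delta-y\rangle\ge0$. Letting $\delta\to0$ shows that $F$ is pseudomonotone on $B(z,s)$. By Lemma \ref{lemE}, $VI(B(z,s),F)$ has a solution $y$. This point minimizes $\langle F(y),\cdot\rangle$ over the ball, so $y=z-sF(y)/\|F(y)\|$. Thus (\ref{ball}) is solvable.

Let $u$ and $u'$ be any solutions for $(z,s)$ and $(w,s')$. Put $\bar z=z-su$, $\bar w=w-s'u'$ and $d=\|u-u'\|$. Since $\langle u,u'\rangle=1-d^2/2$,
\[
\langle u,\bar w-\bar z\rangle=\langle u,w-z\rangle+s-s'+\tfrac{s'}2d^2,\qquad
\langle u',\bar z-\bar w\rangle=\langle u',z-w\rangle+s'-s+\tfrac s2d^2 .
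\]
The vectors $u,u'$ are positive multiples of $F(\bar z),F(\bar w)$, so one of these two numbers is nonpositive. This proves (ii). Taking $w=z$ and $s'=s$ gives $d=0$, which completes (i).

For (iii), take $w=z$ and assume $d>0$. The point $x=z-su'$ satisfies $\langle u,x-\bar z\rangle=sd^2/2>0$. Quasimonotonicity gives $\langle F(x),u-u'\rangle\ge0$. As $\|x-\bar w\|=|s-s'|$, we get
\[
0\le\langle F(\bar w),u-u'\rangle+\omega_F(|s-s'|)\,d
=-\tfrac12\|F(\bar w)\|d^2+\omega_F(|s-s'|)\,d ,
\]
and (iii) follows from $\|F(\bar w)\|\ge\epsilon/2$. Finally,
\[
\|F(z)\|u-F(z)=(\|F(z)\|-\|F(\bar z)\|)u+F(\bar z)-F(z),
\]
and this vector has norm at most $2\omega_F(2t)\le\epsilon$.
\end{proof}

In the next two lemmas (C3) is assumed as well. The radii used in Step 2 lie in $[t/2,2t]$. For such radii, Lemma \ref{lemU}(ii) gives
\begin{equation}\label{half}
\|u_s(z)-u_{s'}(w)\|^2\le\frac4t\big(\|z-w\|+|s-s'|\big).
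\end{equation}
Hence $v$ is well defined and continuous on $D$. Also $\|v\|\le2$, because $\sigma(R+2)\le1$. The following estimate is the main step.

\begin{lemma}\label{lemK}
Let $z\ne w$ be points of $D$. Put $r=\|w-z\|$, $\nu=(w-z)/r$, $\bar a=\langle v(z),\nu\rangle$ and $\bar b=\langle v(w),\nu\rangle$. If $\bar b\le q_0\le\bar a$, then
\[
\bar a-\bar b\le Krq_0^2 .
\]
\end{lemma}

\begin{proof}
For $s\in I$ define
\[
a(s)=\langle p(z,s),\nu\rangle+\tfrac{\sigma r}2,\qquad b(s)=\langle p(w,s),\nu\rangle-\tfrac{\sigma r}2 .
\]
Apply Lemma \ref{lemU}(ii) with the radii $s-\sigma\|z\|^2/2$ and $s'-\sigma\|w\|^2/2$. Using the identity $\|w\|^2-\|z\|^2-2\langle z,w-z\rangle=r^2$ and its symmetric counterpart, we obtain
\[
\min\{ra(s)-(s'-s),\ (s'-s)-rb(s')\}\le0,\quad\forall s,s'\in I .
\]
Thus $a(s)>q$ implies $b(s+rq)\ge q$ whenever $s$ and $s+rq$ belong to $I$. The set of $s\in I$ with $s+rq\notin I$ has measure at most $r|q|$. Therefore
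\begin{equation}\label{level}
\operatorname{meas}\{s\in I:a(s)>q\}-\operatorname{meas}\{s\in I:b(s)\ge q\}\le r|q|,\quad\forall q\in\mathbb R .
\end{equation}
The means of $a$ and $b$ over $I$ are $a_0=\bar a+\sigma r/2$ and $b_0=\bar b-\sigma r/2$, and $b_0<q_0<a_0$. Put $\theta=\sqrt{\sigma h}/7$. By Lemma \ref{lemU}(iii) and (\ref{hchoice}), $|a-a_0|\le\theta$ and $|b-b_0|\le\theta$ on $I$. We distinguish two cases.

\textbf{Case A} $a_0-b_0\le4\theta$. The interval $[b_0-\theta,a_0+\theta]$ has length at most $6\theta$. It contains $q_0$ and all values of $a$ and $b$. Integrating (\ref{level}) over this interval gives
\[
h(a_0-b_0)\le6\theta r(|q_0|+6\theta)\le r(q_0^2+45\theta^2)\le rq_0^2+\sigma hr .
\]
Since $a_0-b_0=\bar a-\bar b+\sigma r$, we conclude that $\bar a-\bar b\le rq_0^2/h\le Krq_0^2$.

\textbf{Case B} $a_0-b_0>4\theta$. If $b_0+\theta<q<a_0-\theta$, then $b<q<a$ on $I$, and (\ref{level}) gives $r|q|\ge h$. By continuity, this holds for every $q\in I':=[b_0+\theta,a_0-\theta]$. If $\sigma r\ge2\theta$, then $q_0\in I'$. If $\sigma r<2\theta$, we use that $q_0$ is within $\theta$ of $I'$, so that
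\[
r|q_0|\ge h-r\theta\ge h-2\theta^2/\sigma\ge h/2 .
\]
In either situation $r|q_0|\ge h/2$. Since $r\le2(R+2)$, it follows that $Krq_0^2\ge Kh^2/(4r)\ge4\ge\bar a-\bar b$.
\end{proof}

\begin{lemma}\label{lemJ}
The map $J$ is well defined on $D_0$, and $U:=v\circ J$ is quasimonotone and $(3/\lambda)$-Lipschitz on $D_0$.
\end{lemma}

\begin{proof}
In the notation of Lemma \ref{lemK}, either $\bar a<\bar b$ or we may take $q_0=\bar a$. In both cases $\bar a-\bar b\le4Kr$. Since $4K\lambda=1/2$, this means that
\begin{equation}\label{strong}
\langle y'+\lambda v(y')-y-\lambda v(y),\ y'-y\rangle\ge\tfrac12\|y'-y\|^2,\quad\forall y,y'\in D .
\end{equation}
Let $z\in D_0$. Since $2\lambda\le t\le1$, the ball $B=B(z,2\lambda)$ lies in $D$. The operator $y\mapsto y+\lambda v(y)-z$ is continuous and monotone on $B$. By Lemma \ref{lemE}, there is $y\in B$ with $y=P_B(z-\lambda v(y))$. As $\|v\|\le2$, the point $z-\lambda v(y)$ belongs to $B$, so $y+\lambda v(y)=z$. By (\ref{strong}), this solution is unique in $D$ and $J$ is $2$-Lipschitz. Hence $U=(\mathrm{Id}-J)/\lambda$ is $(3/\lambda)$-Lipschitz.

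Suppose that $\langle U(z),z'-z\rangle>0>\langle U(z'),z'-z\rangle$ for some $z,z'\in D_0$. The points $y=J(z)$ and $y'=J(z')$ are distinct. Define $r,\nu,\bar a,\bar b$ for the pair $y,y'$ as in Lemma \ref{lemK}, and put $x=v(y')-v(y)$. Then $z'-z=r\nu+\lambda x$, so
\[
r\bar a+\lambda\langle v(y),x\rangle>0>r\bar b+\lambda\langle v(y'),x\rangle .
\]
Subtracting gives $r(\bar a-\bar b)>\lambda\|x\|^2$. The two inequalities also give $\bar a>-2\lambda\|x\|/r$ and $\bar b<2\lambda\|x\|/r$. Thus $[\bar b,\bar a]$ contains a point $q_0$ with $|q_0|\le2\lambda\|x\|/r$. Lemma \ref{lemK} now yields
\[
\lambda\|x\|^2<r(\bar a-\bar b)\le Kr^2q_0^2\le4K\lambda^2\|x\|^2=\tfrac12\lambda\|x\|^2,
\]
which is impossible.
\end{proof}

We can now prove the two approximation theorems.

\begin{theorem}\label{thH}
Assume {\rm(C1)} and {\rm(C2)}. The operator $G_0$ of Algorithm \ref{alg} is quasimonotone on $H$ and $\frac12$-H\"older on bounded sets, and
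\[
\sup_{z\in H}\|G_0(z)-F(z)\|\le4\epsilon .
\]
\end{theorem}

\begin{proof}
Lemma \ref{lemU}(ii) with $s=s'=t$ shows that $u_t$ is quasimonotone, and therefore so is $G_0=\varphi u_t$. The error bound follows from (\ref{phi}) and Lemma \ref{lemU}(iv). If $\varphi(z)$ or $\varphi(w)$ vanishes, then $\|G_0(z)-G_0(w)\|=|\varphi(z)-\varphi(w)|\le M\|z-w\|$. Otherwise, by (\ref{half}),
\[
\|G_0(z)-G_0(w)\|\le M\|z-w\|+2\|F(z)\|\sqrt{\|z-w\|/t}.
\]
Since $F$ is bounded on bounded sets, the H\"older property follows.
\end{proof}

\begin{theorem}\label{thL}
Assume {\rm(C1)--(C3)}. The operator $G$ of Algorithm \ref{alg} is quasimonotone and Lipschitz on $H$, and
\[
\sup_{z\in B_R}\|G(z)-F(z)\|\le10\epsilon .
\]
\end{theorem}

\begin{proof}
The function $\chi\varphi$ takes values in $[0,\Gamma]$, is $(\Gamma+M)$-Lipschitz, and vanishes outside $D_0$. By Lemma \ref{lemJ} and $\|U\|\le2$, the operator $G=\chi\varphi U$ is quasimonotone and Lipschitz with constant $2(\Gamma+M)+3\Gamma/\lambda$.

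Let $z\in B_R$, so that $\chi(z)=1$. If $\varphi(z)=0$, the error is at most $3\epsilon$ by (\ref{phi}). Otherwise put $y=J(z)$. Then $\|y-z\|\le2\lambda\le t$, so $\|F(y)-F(z)\|\le\epsilon/2$ and $|\varphi(z)-\|F(y)\||\le7\epsilon/2$. Lemma \ref{lemU}(iv) and the choice of $\sigma$ give
\[
\big\|\,\|F(y)\|v(y)-F(y)\big\|\le\epsilon+\Gamma\sigma(R+2)\le2\epsilon .
\]
Consequently $\|G(z)-F(z)\|\le7\epsilon+2\epsilon+\epsilon/2$.
\end{proof}

\begin{remark}
For $C=H$, the construction keeps every dual solution $z^*\in S_D\cap B_R$. Indeed, for $y\in D$ and $s\in[t/2,2t]$ we have $\langle u_s(y),y-z^*\rangle\ge s\ge t/2$, while $\sigma\langle y,y-z^*\rangle\ge-\sigma R^2/4\ge-t/4$. Hence $\langle v(y),y+\lambda v(y)-z^*\rangle\ge0$, and so $\langle G(z),z-z^*\rangle\ge0$ for all $z\in H$.
\end{remark}

\section{A Counterexample at the Critical Exponent}\label{sec5}

This section shows that (C3) cannot be weakened to $\kappa(F)<\infty$. Except in Theorem \ref{thC}, we take $H=L^2(0,1)$. Its unit sphere is denoted by $\Sigma$, and $\one\in\Sigma$ is the constant function $1$. We write $E_n$ for the space of functions that are constant on each interval $(\frac{i-1}n,\frac in)$.

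\begin{example}\label{ex}
For $z\in H$ let
\[
m_z(s)=\int_0^sz(x)^2\,dx,\qquad s_z=\max\{s\in[0,1]:m_z(s)\le\tfrac12\},\qquad F_*(z)=z\,1_{(0,s_z)} .
\]
Thus $F_*$ keeps the function $z$ until its accumulated energy reaches $1/2$ and discards the rest.
\end{example}

\begin{lemma}\label{lemF}
The operator $F_*$ is pseudomonotone on $H$, and for all $z,w\in H$,
\[
\|F_*(z)\|^2=\langle F_*(z),z\rangle=\min\{\|z\|^2,\tfrac12\},\qquad
\|F_*(z)-F_*(w)\|^2\le\sqrt2\,\|z-w\| .
\]
\end{lemma}

\begin{proof}
The first formula follows from the definition. We claim that
\begin{equation}\label{coco}
\|F_*(z)-F_*(w)\|^2\le2\max\{\langle F_*(z),z-w\rangle,\ \langle F_*(w),w-z\rangle\}.
\end{equation}
If $s_z=s_w$, the left side equals the sum of the two inner products. If $s_z<s_w$, then $m_w(s_w)\le\frac12=m_z(s_z)$, so the left side equals
\[
\int_0^{s_z}(z-w)^2+m_w(s_w)-m_w(s_z)\le\int_0^{s_z}\big((z-w)^2+z^2-w^2\big)=2\langle F_*(z),z-w\rangle .
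\]
The case $s_w<s_z$ is symmetric. This proves (\ref{coco}), and the H\"older estimate follows from $\|F_*\|\le1/\sqrt2$. If $\langle F_*(z),w-z\rangle\ge0>\langle F_*(w),w-z\rangle$, then (\ref{coco}) forces $F_*(z)=F_*(w)$, a contradiction. Hence $F_*$ is pseudomonotone.
\end{proof}

\begin{remark}
Let $C$ be any closed convex set containing $0$. By Lemma \ref{lemF}, we have $S=S_D=\{0\}$, the function $\|F_*\|$ is weakly lower semicontinuous, and $\langle F_*(z),z\rangle/\|z\|^2$ has a positive lower bound on each punctured ball. Together with quasimonotonicity and uniform continuity, these properties give all hypotheses of \cite[Theorem 4.2]{wly}, the strong convergence theorem for (\ref{tseng}).
\end{remark}

Our plan is as follows. We first show that a quasimonotone approximation of $F_*$ can be replaced by one with the same symmetries as $F_*$. Such an operator is described by a single function $g$ on $(0,1)$, and $F_*$ itself corresponds to a step function. We then show that quasimonotonicity does not allow the jump to be smoothed.

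For $z\in\Sigma$ and $\psi\in H$, put
\[
T_z\psi=(\psi\circ m_z)\,z .
\]
The map $m_z$ carries the measure $z^2\,ds$ to Lebesgue measure, so $T_z$ is a linear isometry of $H$. If $z\ne0$ a.e., then $m_z$ is a homeomorphism of $[0,1]$ and $T_z$ is onto. For $b,z\in\Sigma$ we have $m_{T_bz}=m_z\circ m_b$. Hence
\begin{equation}\label{semi}
T_{\one}=\mathrm{Id},\qquad T_z\one=z,\qquad T_{T_bz}=T_bT_z,\qquad F_*(z)=T_zf,\quad\text{where } f=1_{(0,1/2)} .
\end{equation}
If $\psi$ is a Lipschitz function, then $z\mapsto T_z\psi$ is Lipschitz on $\Sigma$, because $\|m_z-m_w\|_\infty\le2\|z-w\|$.

\begin{lemma}\label{lemS}
Let $G:\Sigma\to H$ be uniformly continuous and quasimonotone, with $\|G-F_*\|\le\epsilon$ on $\Sigma$. Then there is $g\in H$ with $\|g-f\|\le\epsilon$ such that, for every $z\in\Sigma$ with $z\ne0$ a.e.,
\begin{itemize}
\item[\rm(i)] $\min\{\langle g,z-\one\rangle,\ \langle T_zg,\one-z\rangle\}\le0$;
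\item[\rm(ii)] $\|T_zg-g\|\le\omega_G(\|z-\one\|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\{\psi_j\}$ be a sequence of Lipschitz functions that is dense in $H$, and put $\phi_j(z)=\langle G(z),T_z\psi_j\rangle$. Each $\phi_j$ is bounded and uniformly continuous on $\Sigma$. It is therefore the uniform limit on $\Sigma$, as $k\to\infty$, of the functions $z\mapsto\inf_{w\in\Sigma}\{\phi_j(w)+k\|z-w\|\}$, which are Lipschitz on $H$.

Fix $n$. Apply Lemma \ref{lemORS} to close Lipschitz approximations of $\phi_1,\dots,\phi_n$, starting from the normalized indicators of $N$ consecutive intervals with $N$ large. We obtain unit vectors $b_1,\dots,b_n$, supported in consecutive intervals, such that each of $\phi_1,\dots,\phi_n$ has oscillation at most $1/n$ on the unit sphere of their span. Put
\[
y_n=n^{-1/2}(b_1+\dots+b_n),\qquad W_n=T_{y_n}.
\]
The isometry $W_n$ sends $\sqrt n\,1_{((i-1)/n,\,i/n)}$ to $b_i$, so it maps $E_n$ onto that span. Now $\one\in E_n$, and every $z\in\Sigma$ is a limit of unit vectors $z_n\in E_n$. By uniform continuity of $\phi_j$,
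\begin{equation}\label{stab}
\lim_{n\to\infty}\big(\phi_j(W_nz)-\phi_j(W_n\one)\big)=0,\quad\forall j,\ \forall z\in\Sigma .
\end{equation}

Define $G_n(z)=W_n^*G(W_nz)$ for $z\in\Sigma$. These operators are uniformly bounded and quasimonotone, and $\omega_{G_n}\le\omega_G$. By (\ref{semi}),
\[
G_n(\one)-f=W_n^*\big(G(y_n)-F_*(y_n)\big),\qquad \langle G_n(z),T_z\psi_j\rangle=\phi_j(W_nz).
\]
Pass to a subsequence along which $G_n(\one)\rightharpoonup g$. Then $\|g-f\|\le\epsilon$, and (\ref{stab}) gives
\[
\lim_n\langle G_n(z),T_z\psi_j\rangle=\lim_n\langle G_n(\one),\psi_j\rangle=\langle g,\psi_j\rangle=\langle T_zg,T_z\psi_j\rangle .
\]
If $z\neq0$ a.e., the vectors $T_z\psi_j$ are dense in $H$, so $G_n(z)\rightharpoonup T_zg$. Statement (i) follows by passing to the limit in (\ref{qm}) for the pair $\one,z$. Statement (ii) follows from weak lower semicontinuity of the norm.
\end{proof}

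For $g\in H$ and $V\in C_c^\infty(0,1)$, define
\[
\Lambda(V)=\int_0^1gV',\qquad Q(V)=-\int_0^1g\,\big(V'^2+2VV''\big).
\]

\begin{lemma}\label{lemQ}
If $g$ is not constant and has property {\rm(i)} of Lemma \ref{lemS}, then
\begin{equation}\label{cond}
\Lambda(V)=0\ \Longrightarrow\ Q(V)\ge0,\quad\forall V\in C_c^\infty(0,1).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\Lambda(V)=0$ and $Q(V)<0$. Since $g$ is not constant, $\Lambda$ is not the zero functional. Choose $Z\in C_c^\infty(0,1)$ with
\[
\Lambda(Z)-\tfrac12\int gV'^2=-\tfrac12Q(V).
\]
For small $\tau>0$, put $X=\tau V+\tau^2Z$, $\Phi(s)=s+2X(s)$ and $z=\sqrt{\Phi'}$. Then $z\in\Sigma$, $z>0$ and $m_z=\Phi$. A change of variables gives $\langle T_zg,\one\rangle=\int g\sqrt{(\Phi^{-1})'}$, while $\langle T_zg,z\rangle=\int g$. We have $\Phi^{-1}=\mathrm{id}-2X+4XX'+O(\tau^3)$ in $C^1[0,1]$. Hence, uniformly on $[0,1]$,
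\[
\sqrt{\Phi'}=1+X'-\tfrac12X'^2+O(\tau^3),\qquad
\sqrt{(\Phi^{-1})'}=1-X'+\tfrac32X'^2+2XX''+O(\tau^3).
\]
It follows that
\begin{align*}
\langle g,z-\one\rangle&=\tau^2\Big(\Lambda(Z)-\tfrac12\int gV'^2\Big)+O(\tau^3),\\
\langle T_zg,\one-z\rangle&=\tau^2\Big(-\Lambda(Z)+\tfrac12\int gV'^2-Q(V)\Big)+O(\tau^3).
\end{align*}
Both expressions equal $-\frac12\tau^2Q(V)+O(\tau^3)$, so both are positive for small $\tau$. This contradicts (i).
\end{proof}

\begin{lemma}\label{lemR}
There is an absolute constant $\epsilon_0>0$ such that, for $\epsilon=\epsilon_0$, no $g\in H$ satisfies \eqref{cond} together with
\begin{equation}\label{small}
\|g-f\|\le\epsilon,\qquad \liminf_{h\downarrow0}h^{-1/2}\|g(\cdot+h)-g\|_{L^2(1/4,3/4)}\le\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $g$ satisfies (\ref{cond}) and (\ref{small}) with $\epsilon>0$. We derive a contradiction when $\epsilon$ is small. The constants $c_i$ and those hidden in $\lesssim$ depend only on three fixed functions $V_0,\rho,Y$ chosen below. They do not depend on $g$ or $\epsilon$.

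\textbf{Part 1: positivity.} Let $\zeta\in C_c^\infty(0,1)$ and $V_k(s)=k^{-1}\zeta(s)\sin(ks+\vartheta_k)$. Adding $\pi$ to the phase reverses the sign of $\Lambda(V_k)$, so $\vartheta_k$ can be chosen with $\Lambda(V_k)=0$. By the Riemann--Lebesgue lemma,
\[
0\le Q(V_k)=\int g\zeta^2\big(\tfrac12-\tfrac32\cos(2ks+2\vartheta_k)\big)\,ds+O(k^{-1})\longrightarrow\tfrac12\int g\zeta^2 .
\]
Thus $g\ge0$ a.e. Replacing $g$ by $g+\epsilon$ leaves $\Lambda$ and the differences $g(\cdot+h)-g$ unchanged, and it increases $Q(V)$ by $\epsilon\int V'^2$. From now on we therefore assume that $g\ge\epsilon$, with the first bound in (\ref{small}) relaxed to $\|g-f\|\le2\epsilon$.

\textbf{Part 2: a splitting point.} If $V,W\in C_c^\infty(0,1)$ have disjoint supports, then (\ref{cond}) applied to $\Lambda(W)V-\Lambda(V)W$ gives
\begin{equation}\label{two}
\Lambda(W)^2Q(V)+\Lambda(V)^2Q(W)\ge0 .
\end{equation}
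In particular, if $Q(V)<0$, then $\Lambda(V)\ne0$ by (\ref{cond}), and hence $Q(W)\ge0$.

Fix $V_0\in C_c^\infty(0.49,0.51)$ with
\[
\int_0^{1/2}V_0'^2-2V_0(\tfrac12)V_0'(\tfrac12)<0 .
\]
To obtain $V_0$, take a function equal to $1$ near $1/2$ and add a perturbation with large slope at $1/2$ and small $H^1$ norm. The left side is the value that $Q(V_0)$ would have for $g=f$. Hence $Q(V_0)<0$ when $\epsilon$ is small. Let
\[
s_0=\sup\{s\in(0,1]:Q\ge0\text{ on }C_c^\infty(0,s)\}.
\]
The observation after (\ref{two}) and the choice of $V_0$ give $0.49\le s_0\le0.51$. Moreover,
\begin{equation}\label{sides}
Q\ge0\ \text{ on }C_c^\infty(0,s_0)\ \text{ and on }C_c^\infty(s_0,1).
\end{equation}
The first assertion holds because supports are compact. If the second failed, the same observation would give $Q\ge0$ on $C_c^\infty(0,s)$ for some $s>s_0$.

Fix a smooth function $\rho\ge0$ supported in $[1,2]$, with $\int\rho=1$ and $\rho(3-x)=\rho(x)$. Put
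\[
g_\pm(y)=g(s_0\pm y),\qquad a_\pm(t)=\int g_\pm(tx)\rho(x)\,dx=\frac1t\int g_\pm(y)\rho(y/t)\,dy,\quad0<t<0.24 .
\]
The functions $a_\pm$ are smooth and at least $\epsilon$. At $t_0:=0.02$, the average $a_-$ involves only points to the left of $1/2$, and $a_+$ only points to the right. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{macro}
|a_-(t_0)-1|\lesssim\epsilon,\qquad a_+(t_0)\lesssim\epsilon .
\end{equation}

\textbf{Part 3: a Harnack inequality on each side.} Let $a$ be either of $a_\pm$. We claim that
\begin{equation}\label{harnack}
e^{-6}\Big(\frac{t_1}{t_2}\Big)^{1/3}\le\frac{a(t_2)}{a(t_1)}\le e^6\,\frac{t_2}{t_1},\qquad0<t_1\le t_2\le0.06 .
\end{equation}
For $V\in C_c^\infty(0,0.24)$ and $x\in[1,2]$, the function $V^x(s)=V(\pm(s-s_0)/x)$ belongs to one of the two spaces in (\ref{sides}). Integration by parts and Fubini's theorem give
\[
\int\big(aV'^2+2a'VV'\big)=-\int a\big(V'^2+2VV''\big)=\int x\rho(x)\,Q(V^x)\,dx\ge0 .
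\]
By mollification, the first integral is nonnegative for all Lipschitz $V$ with compact support in $(0,0.24)$. In the manner of Moser's logarithmic estimate \cite{moser}, we choose
\[
V(t)=\sqrt{t/a(t)}\ \zeta(\log t).
\]
Here $\zeta=1$ on $[\log t_1,\log t_2]$, $\zeta$ falls linearly to $0$ on the two adjacent intervals of length one, and $\zeta=0$ elsewhere. With $k=ta'/a$ and $\xi=\zeta'+\zeta/2$, the inequality becomes
\[
\int\big(\xi^2+k\zeta\xi-\tfrac34k^2\zeta^2\big)\frac{dt}t\ge0,
\]
where $\zeta$ and $\xi$ are evaluated at $\log t$. On the two transition intervals the integrand is at most $\frac43\xi^2\le3$. Therefore
\[
\int_{t_1}^{t_2}\big(\tfrac34k^2-\tfrac12k-\tfrac14\big)\frac{dt}t\le6 .
\]
The last integrand equals both $(k-1)+\frac34(k-1)^2$ and $-(k+\frac13)+\frac34(k+\frac13)^2$. Since $\int_{t_1}^{t_2}k\,dt/t=\log(a(t_2)/a(t_1))$, we obtain (\ref{harnack}).

Because $g\geq0$, Fubini's theorem gives $\int_0^{3t}g_\pm\le2\int_0^{3t}a_\pm$. Combining this with (\ref{harnack}), we get
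\begin{equation}\label{mass}
\int_0^{3t}g_\pm(y)\,dy\lesssim t\,a_\pm(t),\qquad0<t\le t_0 .
\end{equation}

\textbf{Part 4: a negative direction at a positive scale.} Fix $Y\in C_c^\infty(-3,3)$ that is nonnegative and convex on $(-3,0]$, with $Y'\ge1$ on $[-2,-1]$. Then $Y'^2+2YY''$ is nonnegative on $(-3,0]$ and at least $1$ on $[-2,-1]$. For $0<\eta\le t_0$ put $Y_\eta(s)=Y((s-s_0)/\eta)$. By (\ref{mass}),
\begin{equation}\label{neg}
\eta\,Q(Y_\eta)\le-c_1a_-(\eta)+c_2a_+(\eta),\qquad|\Lambda(Y_\eta)|\lesssim a_-(\eta)+a_+(\eta),
\end{equation}
where $c_1=1/\max\rho$.

The symmetry of $\rho$ gives $a_-(t)=\int g(s_0+tx-3t)\rho(x)\,dx$. Hence, for $t\le t_0$,
\[
|a_+(t)-a_-(t)|\le\|\rho\|_{L^2}\,t^{-1/2}\|g(\cdot+3t)-g\|_{L^2(1/4,3/4)} .
\]
By (\ref{small}), there are arbitrarily small $t$ for which the right side is at most $c_3\epsilon$. Since $a_+\ge\epsilon$, we have $a_-(t)/a_+(t)\le1+c_3$ for these $t$.

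Put $c_4=\max\{1+c_3,(1+c_2)/c_1\}$. By (\ref{macro}), $a_-(t_0)/a_+(t_0)>c_4$ when $\epsilon$ is small. By continuity, there is $\eta\in(0,t_0)$ with $a_-(\eta)=c_4a_+(\eta)$. Writing $A=a_+(\eta)$, we obtain from (\ref{neg}) that
\begin{equation}\label{neg2}
Q(Y_\eta)\le-A/\eta,\qquad|\Lambda(Y_\eta)|\lesssim A .
\end{equation}

\textbf{Part 5: the averages at larger scales.} Let $a=a_\pm$ and $3\eta\le t\le t_0$. Define $W$ by $W(s_0\pm y)=(y/t)\rho(y/t)$. Its support is disjoint from that of $Y_\eta$. Differentiating the second formula for $a$ shows that $|\Lambda(W)|=t|a'(t)|$, and (\ref{mass}) gives $Q(W)\lesssim a(t)/t$. Thus (\ref{two}) and (\ref{neg2}) yield
\[
(ta'(t))^2\,\frac A\eta\lesssim A^2\,\frac{a(t)}t .
\]
By (\ref{harnack}), $A\le a(\eta)\le e^6(t/\eta)^{1/3}a(t)$. Therefore
\[
\Big|\frac{a'(t)}{a(t)}\Big|\lesssim\frac1t\Big(\frac\eta t\Big)^{1/3},\qquad3\eta\le t\le t_0 .
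\]
The integral of the right side over $[3\eta,\infty)$ is at most $3$. On the remaining interval $[\eta,\min\{3\eta,t_0\}]$ we use (\ref{harnack}). Altogether, $|\log(a_\pm(t_0)/a_\pm(\eta))|\lesssim1$. Since $a_-(\eta)=c_4a_+(\eta)$, we conclude that $a_-(t_0)\lesssim a_+(t_0)$. This contradicts (\ref{macro}) when $\epsilon$ is small.
\end{proof}

\begin{theorem}\label{thN}
There is an absolute constant $c_0>0$ such that every quasimonotone operator $G:\Sigma\to H$ satisfies
\[
\max\Big\{\sup_{z\in\Sigma}\|G(z)-F_*(z)\|,\ \kappa(G)\Big\}\ge c_0 .
\]
In particular, $\sup_\Sigma\|G-F_*\|\ge c_0$ whenever $G$ is quasimonotone and $\alpha$-H\"older on $\Sigma$ for some $\alpha>1/2$, whatever its H\"older constant.
\end{theorem}

\begin{proof}
Fix $X\in C_c^\infty(0,1)$ with $X=1$ on $[1/4,3/4]$, and put
\[
c_0=\min\{\tfrac14,\ \epsilon_0,\ \epsilon_0\|X'\|^{-1/2}\}.
\]
Suppose that both quantities in the maximum are less than $c_0$. Then $G$ is uniformly continuous, and Lemma \ref{lemS} provides $g$ with $\|g-f\|\le c_0$. The distance from $f$ to the constant functions is $1/2$, so $g$ is not constant. By Lemma \ref{lemQ}, it satisfies (\ref{cond}).

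For small $h>0$, the function $z=\sqrt{1+hX'}$ is positive, belongs to $\Sigma$, and satisfies $\|z-\one\|\le h\|X'\|$. On $[1/4,3/4]$ we have $z=1$ and $m_z(s)=s+h$. Lemma \ref{lemS}(ii) gives
\[
\|g(\cdot+h)-g\|_{L^2(1/4,3/4)}\le\|T_zg-g\|\le\omega_G(h\|X'\|).
\]
The lower limit in (\ref{small}) is therefore at most $\|X'\|^{1/2}\kappa(G)\le\epsilon_0$. This contradicts Lemma \ref{lemR}.
\end{proof}

\begin{remark}
A common way to build non-Lipschitz quasimonotone operators is to multiply a Lipschitz one by a scalar function. The test operator in \cite{wly} is such a multiple of the identity. Example \ref{ex} is far from all operators $\beta T$, where $\beta\ge0$ is arbitrary and $T$ is Lipschitz and quasimonotone with $\inf_\Sigma\|T\|>0$. Indeed, $G=T/(\sqrt2\|T\|)$ is Lipschitz and quasimonotone on $\Sigma$. Since $\|F_*\|=1/\sqrt2$ there, we have $\|G-\beta T\|\le\|F_*-\beta T\|$. Hence $\sup_\Sigma\|\beta T-F_*\|\ge c_0/2$.
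\end{remark}

\begin{remark}\label{remfin}
Theorem \ref{thN} also excludes dimension-free bounds in finite dimensions. Let $P_n$ be the orthogonal projection onto $E_n$. The operators $P_nF_*:E_n\to E_n$ are pseudomonotone and $\frac12$-H\"older with constant $2^{1/4}$. Suppose that $G_n:E_n\to E_n$ is quasimonotone, $L_n$-Lipschitz, and within $c_0/2$ of $P_nF_*$ on the unit ball of $E_n$. Then $L_n\to\infty$. Otherwise, a diagonal argument gives a subsequence of $G_n\circ P_n$ that converges weakly at every point. Its limit is Lipschitz, quasimonotone, and within $c_0/2$ of $F_*$ on $\Sigma$, which is impossible.
\end{remark}

We finish by combining the three theorems. For a real Hilbert space $H$, let $\mathcal F$ be the set of quasimonotone operators $H\to H$ that are uniformly continuous on bounded sets. Give $\mathcal F$ the topology of uniform convergence on bounded sets. Let $\mathcal F_\alpha$ consist of those members that are $\alpha$-H\"older on bounded sets.

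\begin{theorem}\label{thC}
If $H$ is infinite dimensional, then
\[
\overline{\mathcal F_\alpha}=\mathcal F\quad\text{for }0<\alpha\le\tfrac12,\qquad
\overline{\mathcal F_\alpha}=\overline{\mathcal F_1}\ne\mathcal F\quad\text{for }\tfrac12<\alpha\le1 .
\]
\end{theorem}

\begin{proof}
Let $F\in\mathcal F$ and $R>0$. Being uniformly continuous on the ball $B_{R+2}$, the operator $F$ is bounded there, say by $\Gamma$. With $\chi$ as in Algorithm \ref{alg}, the operator $\chi F$ is quasimonotone, equals $F$ on $B_R$, and satisfies
\[
\omega_{\chi F}(r)\le\omega_{F|_{B_{R+2}}}(r)+\Gamma r,\qquad0<r\le1 .
\]
Thus $\chi F$ satisfies (C1) and (C2). It also satisfies (C3) if $F\in\mathcal F_\alpha$ with $\alpha>1/2$. The classes $\mathcal F_\alpha$ decrease as $\alpha$ increases, so the two equalities follow from Theorems \ref{thH} and \ref{thL}.

Identify a closed subspace of $H$ with $L^2(0,1)$, and let $P$ be the orthogonal projection onto it. Then $F_*\circ P\in\mathcal F_{1/2}$. For any $G\in\mathcal F_1$, the restriction of $P\circ G$ to $\Sigma$ is Lipschitz and quasimonotone. By Theorem \ref{thN}, $\sup_{B_1}\|G-F_*\circ P\|\ge c_0$. Hence $F_*\circ P\notin\overline{\mathcal F_1}$.
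\end{proof}

\section{Conclusion}\label{sec6}

Uniformly continuous operators are limits of Lipschitz operators, and this remains true within the monotone class. We have shown that it fails within the quasimonotone class in every infinite dimensional Hilbert space. Quasimonotone approximation can always achieve the H\"older exponent $1/2$, in general it can achieve no larger exponent, and from any larger exponent it can achieve Lipschitz continuity. In particular, the convergence theory for uniformly continuous operators covers problems that lie at a positive distance from every Lipschitz quasimonotone problem.

Theorems \ref{thH} and \ref{thL} hold in all dimensions. We have not decided whether (C3) can be dropped in a fixed finite dimension. By Remark \ref{remfin}, if it can, the resulting Lipschitz constants must depend on the dimension.

\end{document}
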